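\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Lat}{\mathbb{N}_0^d}
\newcommand{\ba}{{\bm{\alpha}}}
\newcommand{\bb}{{\bm{\beta}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bn}{{\bm{n}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}

\title{A Short Proof of Unbiasedness for Randomized Multi-index Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
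We give a short proof of the unbiasedness of the multi-index Monte Carlo estimator of Crisan, Del Moral, Houssineau and Jasra. Their theorem needs a qualification, because it is false as stated: the estimator may have no mean, and it may equal $1$ almost surely when the target is $0$. We show that the estimator is unbiased for every truncation distribution if and only if the mixed increments are absolutely summable in $L^1$. For the distributions that they single out, those with independent or equal components, we show that it is unbiased whenever it is integrable. The proof uses one telescoping sum and one inequality for the minimum of two independent copies of the truncation index. It requires neither second moments nor rates of convergence.
\end{abstract}

\noindent\textbf{Key words.} Monte Carlo, Multi-index discretization, Unbiasedness, Random truncation.

\section{Introduction}

Many probability laws of practical interest, such as those arising from stochastic partial differential equations, can be simulated only after discretization. Multilevel Monte Carlo \cite{giles} lowers the cost of such simulations by sampling differences between successive resolutions. Multi-index Monte Carlo (MIMC) \cite{hnt} does the same with mixed differences when there are several discretization parameters. Both methods retain a bias. With one parameter, McLeish \cite{mcleish} and Rhee and Glynn \cite{rg} removed it by stopping the sum of differences at a random level and reweighting the terms. Crisan, Del Moral, Houssineau and Jasra \cite{cdhj} carried this construction over to MIMC.

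Their setting is the following. The target is $\E S$, where $S=\varphi(X)$ and $\varphi$ is bounded and measurable. One can simulate approximations $S_\ba=\varphi(X_\ba)$, indexed by $\ba\in\Lat$, which satisfy
\begin{equation}\label{eq:limit}
\E S_\ba\longrightarrow \E S\qquad\text{as }\min_i\ba_i\to\infty .
\end{equation}
Given an independent random multi-index $\bN$, the estimator is
\begin{equation}\label{eq:Z}
Z=\sum_{\ba\le\bN}\frac{\Delta S_\ba}{\P(\bN\ge\ba)},
\end{equation}
where $\Delta$ is the mixed difference operator. The main theorem of their paper, \cite[Theorem~3]{cdhj}, asserts that $\E Z=\E S$.

\subsection{Contribution and Structure}

A proof of this assertion has two steps. The first is to show that the estimator $Z_\bn$, obtained by restricting \eqref{eq:Z} to $\ba\le\bn$, has mean $\E S_\bn$. In \cite{cdhj} this takes two combinatorial lemmas, a decomposition of the index set into faces and a binomial cancellation. Telescoping in each coordinate is enough, as already observed for MIMC in \cite[Section~2.1]{hnt}.

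The second step is to pass from $Z_\bn$ to $Z$, and this is where the difficulty lies. The limit is exchanged with the expectation without justification in \cite{cdhj}. The shortest argument we know, that of Robbe, Nuyens and Vandewalle \cite[equation~(23)]{rnv}, integrates \eqref{eq:Z} term by term. This is legitimate when $\sum_\ba\E|\Delta S_\ba|<\infty$, but \eqref{eq:limit} does not imply that condition. For $d=1$, the proofs in \cite{rg,vihola,kahale} justify the limit by computing second moments and extracting a subsequence of $(Z_n)$ that is Cauchy in $L^2$. The closest result to ours is that of Kahal\'e \cite[Theorem~2.1]{kahale}, which implies that $Z$ is unbiased when $d=1$, $S_n\to S$ in $L^2$ and $Z$ is square-integrable.

The second step cannot be carried out in general, so the theorem cannot be proved exactly as printed. We prove the following instead.
\begin{itemize}
\item For every distribution of $\bN$, $\E Z_\bn=\E S_\bn$ (Lemma~\ref{lem:finite}). This contains all that the argument in \cite{cdhj} establishes.
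\item If $Z$ is integrable, which is necessary for it to be unbiased, then $\E Z=\E S$ for a class of distributions that includes both special cases considered in \cite{cdhj}. The same holds for all distributions when the mean increments are absolutely summable (Theorem~\ref{thm:main}).
\item The printed statement, which allows any distribution of $\bN$, holds for a given family $(S_\ba)$ if and only if $\sum_\ba\E|\Delta S_\ba|<\infty$ (Proposition~\ref{prop:all}).
\item For $d\ge2$, even a bounded $Z$ can be biased (Example~\ref{ex:biased}).
\end{itemize}

We claim no novelty for telescoping or for termwise integration. The simplification that we believe to be new is to truncate $Z$ at an independent copy of $\bN$ conditioned to be large, in place of a deterministic index. The law of the resulting index is at most $2^d$ times the law of $\bN$. Dominated convergence then replaces the moment calculations and the choice of a subsequence, in every dimension at once.

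Section~\ref{sec:notation} fixes the notation and treats the truncated estimator. Section~\ref{sec:theory} contains the proof of unbiasedness. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:summary} concludes.

\section{Notation and Preliminary Results}\label{sec:notation}

Inequalities between multi-indices are componentwise, as are the minimum $\wedge$ and the maximum $\vee$. We write $|\ba|=\sum_i\ba_i$, and identify an integer $m$ with $(m,\dots,m)$. Condition \eqref{eq:limit} is assumed throughout. Boundedness of $\varphi$ is not needed: it suffices that $S$ and each $S_\ba$ be integrable.

Let $\be_i$ be the $i$th unit vector. For a family $U=(U_\ba)$, set $\Delta_iU_\ba=U_\ba-U_{\ba-\be_i}$, where the second term is read as $0$ if $\ba_i=0$, and let $\Delta=\Delta_1\cdots\Delta_d$. The index $\bN$ takes values in $\Lat$ and is independent of $(S_\ba)$. We write
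\[
p(\ba)=\P(\bN=\ba),\qquad F(\ba)=\P(\bN\ge\ba).
\]
As in \cite{cdhj}, only distributions with $F(\ba)>0$ for all $\ba$ are considered. Finally, let
\[
Y_\bn=\sum_{\ba\le\bn}\frac{\Delta S_\ba}{F(\ba)},\qquad g(\bn)=\E Y_\bn,\qquad s(\bn)=\E S_\bn,
\]
so that $Z=Y_\bN$ and $Z_\bn=Y_{\bN\wedge\bn}$.

\begin{lemma}\label{lem:finite}
For every $\bn\in\Lat$,
\begin{equation}\label{eq:finite}
\E Z_\bn=\E g(\bN\wedge\bn)=\sum_{\ba\le\bn}\E\Delta S_\ba=s(\bn).
\end{equation}
\end{lemma}

\begin{proof}
The first equality follows from independence, and the second from $\E\I_{\{\bN\ge\ba\}}=F(\ba)$. For the third, partial summation in coordinate $i$ is the inverse of $\Delta_i$. Summing over $\ba_1,\dots,\ba_d$ in turn therefore removes $\Delta_1,\dots,\Delta_d$.
\end{proof}

Since $Z_m=Z$ as soon as $m\ge\bN$, Lemma~\ref{lem:finite} gives $\E Z=\E S$ under any hypothesis that would justify the last line of the proof in \cite{cdhj}, such as uniform integrability of $(Z_m)$.

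\section{Main Theoretical Results}\label{sec:theory}

\subsection{Unbiasedness}

We say that $\bN$ satisfies the \emph{lattice condition} if
\begin{equation}\label{eq:lattice}
p(\bx)\,p(\by)\le p(\bx\wedge\by)\,p(\bx\vee\by)\qquad\text{for all }\bx,\by\in\Lat .
\end{equation}
The condition, and the device of comparing $(\bx,\by)$ with $(\bx\wedge\by,\bx\vee\by)$, come from the theory of correlation inequalities \cite{fkg,kr}. No result of that theory is used here.

If the components of $\bN$ are independent, \eqref{eq:lattice} holds with equality, because $\{\bx_i,\by_i\}=\{\bx_i\wedge\by_i,\bx_i\vee\by_i\}$ for each $i$. It also holds if the support of $\bN$ is totally ordered, because then either the left side vanishes or $\{\bx,\by\}=\{\bx\wedge\by,\bx\vee\by\}$. This covers every distribution when $d=1$. It also covers the choice $\bN=(N,\dots,N)$, for which \cite{cdhj} derives an optimal distribution and performs its simulations.

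\begin{theorem}\label{thm:main}
Let $Z$ be integrable. Then $\E Z=\E S$ if either
\begin{itemize}
\item[\textup{(a)}] $\sum_\ba|\E\Delta S_\ba|<\infty$, or
\item[\textup{(b)}] $\bN$ satisfies the lattice condition.
\end{itemize}
\end{theorem}

\begin{proof}
By independence, $\E|g(\bN)|\le\E|Z|<\infty$ and $\E Z=\E g(\bN)$.

(a) The series $g(\bN)=\sum_\ba(\E\Delta S_\ba)\,\I_{\{\bN\ge\ba\}}/F(\ba)$ converges absolutely in $L^1$. Hence $\E Z=\sum_\ba\E\Delta S_\ba=\lim_m s(m)=\E S$, by \eqref{eq:finite} and \eqref{eq:limit}.

(b) Let $\bN'$ be an independent copy of $\bN$, and let $q_m$ be the law of $\bN\wedge\bN'$ given $\bN'\ge m$. At most $2^d$ pairs $(\bx,\by)$ have a prescribed minimum $\bz$ and maximum $\bu$, since $(\bx_i,\by_i)$ must be $(\bz_i,\bu_i)$ or $(\bu_i,\bz_i)$. Also, $\by\ge m$ implies $\bu\ge m$. So \eqref{eq:lattice} gives
\[
q_m(\bz)=\frac1{F(m)}\sum_{\substack{\bx\wedge\by=\bz\\ \by\ge m}}p(\bx)p(\by)
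\le\frac{2^d}{F(m)}\sum_{\bu\ge m}p(\bz)p(\bu)=2^dp(\bz).
\]
Moreover, $q_m(\bz)=p(\bz)$ once $m>\max_i\bz_i$. Therefore
\[
\E Z=\lim_{m\to\infty}\sum_\bz q_m(\bz)g(\bz)
=\lim_{m\to\infty}\E\big[s(\bN')\,\big|\,\bN'\ge m\big]=\E S .
\]
The first equality is dominated convergence. The second is \eqref{eq:finite}, applied conditionally on $\bN'$, which is allowed because $\sum q_m|g|\le2^d\sum p|g|<\infty$. The third is \eqref{eq:limit}.
\end{proof}

\begin{remark}
The proof uses the increments only through their means. It therefore applies without change if $(\Delta S_\ba)$ is replaced in \eqref{eq:Z} by any integrable family that has the same means and is independent of $\bN$. In particular, it covers the independent-sum estimator of \cite{cdhj}. Condition (a) follows from the usual weak error assumption of MIMC \cite[Assumption~1]{hnt}.
\end{remark}

\begin{remark}
For $d=1$, part (b) can also be deduced from Kronecker's lemma. Indeed, \eqref{eq:finite} reads $s(n)=\E[Z\,\I_{\{\bN\le n\}}]+F(n+1)g(n)$, and that lemma gives $F(n)g(n)\to0$.
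\end{remark}

\subsection{Arbitrary distribution for $\bN$}

The statement in \cite{cdhj} places no restriction on the distribution of $\bN$. The next result determines exactly when it is true in that generality.

\begin{proposition}\label{prop:all}
The estimator $Z$ is integrable and unbiased for every distribution of $\bN$ if and only if $\sum_\ba\E|\Delta S_\ba|<\infty$.
\end{proposition}

\begin{proof}
By the triangle inequality and independence, $\E|Z|\le\sum_\ba\E|\Delta S_\ba|$. If this sum is finite, Theorem~\ref{thm:main}(a) applies.

Conversely, let $\bN$ have independent geometric components, with $F(\ba)=2^{-|\ba|}$ and $p(\ba)=2^{-|\ba|-d}$. For a family $U$, set $\|U\|=\sum_\ba2^{-|\ba|}\E|U_\ba|$, and note that $\|\Delta_iU\|\le\frac32\|U\|$. Since $\Delta$ inverts partial summation, $\Delta Y_\ba=2^{|\ba|}\Delta S_\ba$. Hence
\begin{equation}\label{eq:geometric}
\sum_\ba\E|\Delta S_\ba|=\|\Delta Y\|\le(3/2)^d\,\|Y\|=3^d\,\E|Z| ,
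\end{equation}
and the right side is finite by assumption.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples the $S_\ba$ are constants in $[-1,1]$ and $S=0$. They fit the framework of \cite{cdhj}, with $\varphi$ the identity on $[-1,1]$ and with Dirac masses as the laws of $X$ and $X_\ba$.

The first example shows that integrability of $Z$ is not automatic. It also shows that Theorem~\ref{thm:main}(b) reaches cases where termwise integration is unavailable.

\begin{example}\label{ex:alternating}
Let $d=1$ and $S_k=(-1)^k/(k+1)$. Then \eqref{eq:limit} holds and $\sum_k|\Delta S_k|=\infty$. If $F(k)=2^{-k}$, then $\E|Z|=\infty$ by \eqref{eq:geometric}. If instead $F(k)=1/(k+1)$, then
\[
Y_n=1+\sum_{k=1}^n(-1)^k\Big(2+\frac1k\Big)
\]
is bounded in $n$, so $\E Z=0$ by Theorem~\ref{thm:main}(b).
\end{example}

The second example shows that (a) and (b) cannot both be dropped, whatever moments $Z$ is assumed to have.

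\begin{example}\label{ex:biased}
Let $d=2$ and, for $k\ge1$, let
\[
A_k=\{(k^2+j,\;k^2+k-j):1\le j\le k\}.
\]
The $k$ points of $A_k$ are pairwise incomparable. If $\bb\in A_l$ and $\bn\in A_k$ with $l<k$, then $\bb+(1,1)\le\bn$. Define
\[
p(\bb)=\frac1{(k+1)!},\qquad S_\bb=\frac2{k+1}\qquad\text{for }\bb\in A_k,
\]
and let both vanish outside $\bigcup_kA_k$. Since $\sum_{l\ge k}l/(l+1)!=1/k!$, this is a probability distribution with $F>0$. Condition \eqref{eq:limit} holds with $S=0$.

Let $\bb\in A_l$ and $\br\in\{0,1\}^2\setminus\{0\}$. The support points above $\bb+\br$ are exactly those of $\bigcup_{k>l}A_k$. The only further support point above $\bb$ is $\bb$ itself. Thus
\[
F(\bb)=\frac2{(l+1)!},\qquad F(\bb+\br)=\frac1{(l+1)!}.
\]
Collecting the coefficient of each $S_\bb$ in $Y_\bn$ gives
\[
Y_\bn=\sum_{\bb\le\bn}S_\bb\sum_{\substack{\br\in\{0,1\}^2\\ \bb+\br\le\bn}}\frac{(-1)^{|\br|}}{F(\bb+\br)} .
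\]
Now take $\bn\in A_k$. The point $\bb=\bn$ contributes $S_\bn/F(\bn)=k!$. For $l<k$, each of the $l$ points of $A_l$ contributes
\[
\frac2{l+1}\,(l+1)!\,\Big(\frac12-1-1+1\Big)=-l!\,.
\]
No other point contributes, so
\[
Y_\bn=k!-\sum_{l=1}^{k-1}l\cdot l!=1 .
\]
Hence $Z=1$ almost surely, although $\E S=0$.

For $d>2$, append independent geometric components to $\bN$ and let $S_\ba$ depend only on $(\ba_1,\ba_2)$. Then $\Delta S_\ba=0$ unless $\ba_3=\dots=\ba_d=0$, and $Z$ is unchanged.
\end{example}

\section{Summary}\label{sec:summary}

The combinatorial part of the proof in \cite{cdhj} reduces to one telescoping sum. The passage to the limit is valid for all truncation distributions precisely when the increments are absolutely summable in $L^1$. Under the lattice condition, and so for independent or equal components, unbiasedness is equivalent to integrability, as a consequence of the single bound $q_m\le2^dp$.

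We have not addressed the variance and optimality results of \cite{cdhj}. We also leave open the description of all distributions of $\bN$ for which integrability implies unbiasedness. Theorem~\ref{thm:main}(b) gives a sufficient condition, and Example~\ref{ex:biased} shows that some condition is needed when $d\ge2$.

\end{document}
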